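# THE OPTIMAL CONVERGENCE RADIUS AND THE COMPLEXITY OF VARIATIONAL INCLUSIONS IN HILBERT SPACES UNDER CENTER-HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in f(x)+F(x)$ in Hilbert spaces. The derivative $\nabla f$ is $\alpha$-center-Hölder with constant $K$ at a solution $x^*$, the linearization at $x^*$ has a single-valued, globally $L$-Lipschitz inverse, and a point within distance $R$ of $x^*$ is known. We find an explicit threshold $\lambda_\alpha$ for $\Lambda=LKR^\alpha$. Below it, a multipoint method finds $x^*$ to any given accuracy with a number of evaluations independent of the dimension. Above it, no deterministic method has this property. One has $\lambda_1=1$, and $\lambda_\alpha<1$ for $\alpha<1$. For large $\Lambda$, the dimension-free deterministic complexity is of order $\Lambda$ for strongly monotone inclusions and $\sqrt\Lambda$ for strongly convex problems, up to an additive double logarithm of the accuracy.

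## 1. Introduction

Cabuzel and Pietrus [5] studied a multipoint method for the variational inclusion

$$0\in f(x)+F(x),\tag{1}$$

where $f:X\to Y$ is differentiable and $F:X\rightrightarrows Y$ is set-valued. They obtained superquadratic convergence under a Hölder condition on $\nabla^2f$ in which one of the two points is fixed at the solution. Problem (1) covers:

- equations, with $F=\{0\}$;
- variational inequalities, with $F$ a normal cone;
- convex minimization, with $f$ a gradient and $F$ a subdifferential.

Local convergence theorems for (1) are available for Newton's method [6] and for methods of higher order [5, 13]. Center conditions were brought into this subject to weaken the hypotheses and enlarge the convergence ball; see Argyros [2] and Wang [17]. Such results concern one method at a time. We ask how large the ball can be for *any* method under a center condition, and what it costs to start outside it.

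Suppose that $\nabla f$ is $\alpha$-center-Hölder with constant $K$, that the linearized problem has an $L$-Lipschitz inverse, and that the initial error is at most $R$. Put $\Lambda=LKR^\alpha$. The usual estimate gives convergence of Newton's method for $\Lambda<(1+\alpha)/(3+2\alpha)$, which is $2/5$ when $\alpha=1$. For equations with an everywhere Lipschitz derivative, the sharp bound for Newton's method is $2/3$ [15]. Traub and Woźniakowski [16] also studied the radii of interpolatory iterations. To our knowledge, the optimum over all methods has not been determined.

Define

$$m_\alpha=\min_{t\ge0}\Big(\frac{(1+t^2)^{(1+\alpha)/2}}{1+\alpha}-t\Big),\qquad \lambda_\alpha=\frac1{\sqrt{1+m_\alpha^2}}.\tag{2}$$

For example, $\lambda_1=1$ and $\lambda_{1/2}=0.9950\ldots$ We work in Hilbert spaces and assume that the inverse of the linearization is single-valued and globally Lipschitz. We prove that a deterministic method with dimension-independent cost exists if $\Lambda<\lambda_\alpha$, and that none exists if $\Lambda>\lambda_\alpha$, even for equations.

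The positive result uses the following multipoint iteration. Let $\bar x$ be the starting point, let $\ell(x)=f(\bar x)+\nabla f(\bar x)(x-\bar x)$, and let $P$ be the projection onto a ball centered at $\bar x$. Starting with $w_0=0$, define $x_k$ and $w_{k+1}$ by

$$w_k\in\ell(x_k)+F(x_k),\qquad w_{k+1}=\sum_{i=1}^{k+1}a_iw_{k+1-i}-h\big(w_k+f(Px_k)-\ell(Px_k)\big).\tag{3}$$

Here $h>0$, and the weights are given, for some $0<\beta<1$, by

$$1-\sum_{i\ge1}a_iz^i=(1-z)^\beta.\tag{4}$$

These are the weights of a fractional difference [9]. The use of a fractional integrator to gain a margin of stability comes from feedback design [4]. Our energy estimate is in the spirit of the multipliers of Zames and Falb [18], which were applied to optimization methods in [8]. The lower bounds use the resisting oracles of Nemirovsky and Yudin [11].

Beyond the threshold, more structure is needed. For large $\Lambda$, we show that the cost of reaching the region of superlinear convergence is of order $\Lambda$ for strongly monotone inclusions and $\Lambda^{1/2}$ for strongly convex problems. With an everywhere Lipschitz Hessian, the latter cost is $\Lambda^{2/7}$ up to logarithms [3]. Thus passing to a center condition changes the optimal exponent. The upper bounds in this part adapt the hybrid proximal methods of [14, 10]. Related lower bounds are known for inexact Jacobians [1] and for smooth contractions [7].

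Section 2 contains the assumptions and preliminary lemmas. Section 3 states the main theorem and analyses (3). Section 4 proves that the radius is optimal, and Section 5 treats monotone and convex problems.

## 2. Notations, definitions and preliminary results

We use the following notation:

- $X$ and $Y$ are real Hilbert spaces, and $0<\alpha\le1$.
- $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$.
- $x^*$ is a solution of (1), $A=\nabla f(x^*)$, and $\ell^*(x)=f(x^*)+A(x-x^*)$.
- $r=f-\ell^*$ and $G=\ell^*+F$.

Our assumptions are:

$(\mathcal H1)$ $f$ is of class $C^1$ and $\|\nabla f(x)-A\|\le K\|x-x^*\|^\alpha$ for all $x\in X$.

$(\mathcal H2)$ $G^{-1}$ is single-valued and $L$-Lipschitz on all of $Y$.

$(\mathcal H3)$ $\|\bar x-x^*\|\le R$.

Assumption $(\mathcal H2)$ is a global form of Robinson's strong regularity [12]. For equations, it just says that $A$ is invertible with $\|A^{-1}\|\le L$.

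**Definition 2.1.** A *method* is a deterministic rule which is given $F,\bar x,R,L,K,\alpha$, chooses finitely many query points adaptively, receives $f$ and $\nabla f$ at these points, and returns a point of $X$. Only queries are counted. The method *solves* (1) *within* $\varepsilon$ if its output is within $\varepsilon$ of some solution in $\mathbb B_R(\bar x)$.

Our lower bounds hold even if a query returns the whole germ of $f$ at the query point.

Substituting $\bar x+Rx$ for $x$ and multiplying $f$ and $F$ by $L/R$, we reduce to

$$\bar x=0,\qquad R=L=1,\qquad K=\Lambda.$$

All lemmas, propositions and proofs use this normalization. Integration of $(\mathcal H1)$ gives

$$\|r(x)\|\le\frac{\Lambda}{1+\alpha}\|x-x^*\|^{1+\alpha}.\tag{5}$$

**Lemma 2.1.** *Let $\|B-A\|\le b<1$. For every $w\in Y$, the inclusion $w\in Bx+F(x)$ has exactly one solution. If $0\in f(x)+B(x^+-x)+F(x^+)$, then*

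$$\|x^+-x^*\|\le\|r(x)\|+b\|x^+-x\|.\tag{6}$$

*Proof.* The solutions are the fixed points of the contraction $x\mapsto G^{-1}(w-Bx+\ell^*(x))$. For (6), observe that $-r(x)-(B-A)(x^+-x)\in G(x^+)$ and $0\in G(x^*)$. ∎

**Lemma 2.2.** *Suppose $\|x-x^*\|\le1$ and $\Lambda\|x-x^*\|^\alpha\le1/8$. For $0<\varepsilon\le1/2$, Newton's method started at $x$ reaches $\mathbb B_\varepsilon(x^*)$ in at most $2+\log_{1+\alpha}\log_2(1/\varepsilon)$ steps.*

*Proof.* Let $t_k$ be the error at step $k$ and put $\xi_k=\Lambda t_k^\alpha$. While $\xi_k\le1/8$, estimates (5) and (6) give $t_{k+1}\le\xi_k(2t_k+t_{k+1})$, so $t_{k+1}\le4\xi_kt_k$. Hence $4\xi_{k+1}\le(4\xi_k)^{1+\alpha}$. By induction, $t_{k+1}\le4\xi_k\le2^{-(1+\alpha)^k}$. ∎

For a finitely supported sequence $y:\mathbb Z\to Y$, set

$$(Dy)_k=y_k-\sum_{i\ge1}a_iy_{k-i},\qquad Q(y)=\sum_k\langle y_k,(Dy)_k\rangle.$$

**Lemma 2.3.** *The weights (4) are positive and sum to $1$. Moreover $a_1=\beta$, and $s_k:=1-\sum_{i=1}^ka_i\le(k+1)^{-\beta}$. For finitely supported sequences $y,y'$,*

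$$Q(y)=\frac12\sum_{i\ge1}a_i\sum_k\|y_k-y_{k-i}\|^2,\tag{7}$$

$$\Big|\sum_k\langle y_k,(Dy')_k\rangle\Big|\le\frac{Q(y)^{1/2}Q(y')^{1/2}}{\cos(\beta\pi/2)}.\tag{8}$$

*Proof.* The $s_k$ are the coefficients of $(1-z)^{\beta-1}$. Thus $s_k=\prod_{j=1}^k(1-\beta/j)\le(k+1)^{-\beta}$, and $a_i=s_{i-1}-s_i>0$. This proves the first assertions. Expanding the squares gives (7).

On the unit circle, $|\arg(1-z)|\le\pi/2$, so

$$\operatorname{Re}(1-z)^\beta\ge\cos(\beta\pi/2)\,|1-z|^\beta.$$

Let $\hat y(z)=\sum y_kz^k$, with values in the complexification of $Y$. By Parseval's identity, $Q(y)$ is the mean over the circle of $\operatorname{Re}(1-z)^\beta\|\hat y\|^2$, and the left side of (8) is at most the mean of $|1-z|^\beta\|\hat y\|\|\hat y'\|$. The Cauchy–Schwarz inequality gives (8). ∎

Write

$$\Omega(t)=\frac{(1+t^2)^{(1+\alpha)/2}}{1+\alpha},\qquad H(t)=\frac{\operatorname{Im}(1+it)^{1+\alpha}}{1+\alpha}.$$

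**Lemma 2.4.** *We have $H'\ge1$ on $\mathbb R$. Also $m_1=0$, and $m_\alpha>0$ for $\alpha<1$.*

*Proof.* For $t=\tan\psi$,

$$H'(t)=\operatorname{Re}(1+it)^\alpha=\frac{\cos(\alpha\psi)}{\cos^\alpha\psi}\ge1,$$

by concavity of $\log\cos$. The inequality is strict if $\alpha<1$ and $t\ne0$. In that case $\Omega(t)\ge H(t)>t$ for $t>0$, and $\Omega(0)>0$, so $m_\alpha>0$. For $\alpha=1$, we have $\Omega(t)-t=(1-t)^2/2$. ∎

The last lemma lets us prescribe derivatives at finitely many points away from the center.

**Lemma 2.5.** *Let $g$ satisfy $(\mathcal H1)$ at $x^*$, with $\nabla g(x^*)=A$. Let $x_1,\dots,x_N\in X$ and a bounded operator $B$ satisfy*

$$\max\{\|\nabla g(x_i)-A\|,\|B-A\|\}<\Lambda\|x_i-x^*\|^\alpha\qquad(1\le i\le N).$$

*For every $\varepsilon>0$ there is a function $f$ satisfying $(\mathcal H1)$ such that:*

(a) *$f=g$ near $x^*$ and outside the balls $\mathbb B_\varepsilon(x_i)$;*

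(b) *$f(x)=g(x_i)+B(x-x_i)$ near each $x_i$;*

(c) *for every $x$, $\nabla f(x)$ is within $\varepsilon$ of the segment $[\nabla g(x),B]$.*

*If $g$ is a gradient and $B$ is self-adjoint, then $f$ can be chosen to be a gradient.*

*Proof.* We may assume that the $x_i$ are distinct. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\delta>0$, put $\chi(t)=\chi_0(\delta\log(t/\delta))$. Then $\chi=1$ near $0$, $\chi=0$ for $t\ge\delta$, and $t|\chi'(t)|+t^2|\chi''(t)|=O(\delta)$.

On $\mathbb B_\delta(x_i)$, with $t=\|x-x_i\|$, set

$$f(x)=g(x)+\chi(t)\big(g(x_i)+B(x-x_i)-g(x)\big),$$

and set $f=g$ elsewhere. The expression multiplying $\chi$ is $O(t)$, so $\nabla f=(1-\chi)\nabla g+\chi B+O(\delta)$. For small $\delta$, this gives (a)–(c), and $(\mathcal H1)$ follows from the strict inequalities by continuity.

If $g=\nabla\varphi$, let $q_i$ be the quadratic function with Hessian $B$ that agrees with $\varphi$ to first order at $x_i$. Use $f=\nabla(\varphi+\chi(t)(q_i-\varphi))$ instead. Since $q_i-\varphi=O(t^2)$ and its gradient is $O(t)$, the same formula for $\nabla f$ holds. ∎

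## 3. Description and convergence analysis

The method has two phases:

- Iteration (3) produces a point close to $x^*$. One run suffices when $\alpha=1$. For general $\alpha$, we run it from a finite list of centers.
- Newton's method finishes the computation.

Given $0<\theta<1$ and $\sigma>0$, we use in (3)

$$\beta=\tfrac14\sqrt{1-\theta},\qquad h=\tfrac18\beta(1-\theta)^2,\qquad P=\text{the projection onto }\mathbb B_{\sigma R}(\bar x).\tag{9}$$

Our main result is the following.

**Theorem 3.1.** *Let $\Lambda=LKR^\alpha$, and let $\lambda_\alpha$ be given by (2).*

(a) *If $\Lambda<\lambda_\alpha$, then for $0<\varepsilon\le R/2$ there is a method which solves within $\varepsilon$ every problem satisfying $(\mathcal H1)$–$(\mathcal H3)$, using at most*

$$C(\alpha,\Lambda)+\log_{1+\alpha}\log_2(R/\varepsilon)$$

*queries. The constant does not depend on $X$, $Y$ or $F$.*

(b) *Let $\Lambda>\lambda_\alpha$, $X=Y$, $\dim X\ge N+3$ and $F=\{0\}$. For every method using at most $N$ queries, there is a function $f$ satisfying $(\mathcal H1)$–$(\mathcal H3)$ such that $x^*$ is its only zero in $\mathbb B_R(\bar x)$ and the output is at distance at least $R$ from $x^*$.*

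In the center-Lipschitz case, the first phase needs only one evaluation of $\nabla f$.

**Theorem 3.2.** *Assume $(\mathcal H1)$–$(\mathcal H3)$ with $\alpha=1$ and $\Lambda<1$. Take $\theta=\Lambda$ and $\sigma=1$ in (9). Then (3) is well defined and, for all $N\ge1$,*

$$\Big\|\frac1N\sum_{k=0}^{N-1}x_k-x^*\Big\|\le\frac{200R}{(1-\Lambda)^{7/2}}\,N^{-\sqrt{1-\Lambda}/4}.$$

We need two propositions. Put $E=\nabla f(0)-A$, so that $\|E\|\le\Lambda$. When $\Lambda<1$, Lemma 2.1 shows that (3) is well defined. Set

$$d(x)=r(Px)+E(x-Px).$$

**Proposition 3.1.** *Let $\Lambda\le\theta<1$. If the iterates of (3) and (9) satisfy*

$$\|d(x_k)\|\le\theta\|x_k-x^*\|\qquad(0\le k<N),\tag{10}$$

*then*

$$\Big\|\frac1N\sum_{k=0}^{N-1}x_k-x^*\Big\|\le200(1-\theta)^{-7/2}N^{-\beta}.\tag{11}$$

*Proof.* We have $\ell(x)-\ell^*(x)=E(x-x^*)+c$, where $c=r(0)+Ex^*$ and $\|c\|\le2$. For $0\le k<N$, define

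$$e_k=x_k-x^*,\qquad y_k=w_k-Ee_k-c,\qquad \rho_k=w_k+f(Px_k)-\ell(Px_k).$$

Then $y_k\in G(x_k)$ and $\rho_k=y_k+d(x_k)$. Extend $e,y,\rho$ by zero to $\mathbb Z$. Since $G^{-1}(0)=x^*$, the identity $x^*+e_k=G^{-1}(y_k)$ holds for every integer $k$. Hence

$$\|e_k-e_j\|\le\|y_k-y_j\|,\qquad \|e_k\|\le\|y_k\|\qquad(j,k\in\mathbb Z).\tag{12}$$

Together with (10), this yields

$$\langle y_k,\rho_k\rangle\ge(1-\theta)\|y_k\|^2,\qquad\|\rho_k\|\le2\|y_k\|.\tag{13}$$

For $0\le k<N$, the recursion (3) reads

$$(Dy)_k+(D(Ee))_k+h\rho_{k-1}=-s_kc.$$

Take the inner product with $y_k$ and sum over $k$:

$$Q(y)+\sum_k\langle y_k,(D(Ee))_k\rangle+h\sum_k\langle y_{k+1},\rho_k\rangle=-\sum_{k=0}^{N-1}s_k\langle y_k,c\rangle.\tag{14}$$

Write $S^2=\sum_k\|y_k\|^2$ and $V^2=\sum_k\|y_{k+1}-y_k\|^2$.

By (7) and (12), $Q(Ee)\le\theta^2Q(y)$. Also $\cos(\beta\pi/2)\ge1-\pi^2\beta^2/8\ge(1+\theta)/2$. Therefore (8) shows that the first two terms of (14) add up to at least

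$$\frac{1-\theta}{1+\theta}\,Q(y)\ge\frac{\beta(1-\theta)}4V^2,$$

where we kept only the term $i=1$ in (7). By (13),

$$\sum_k\langle y_{k+1},\rho_k\rangle\ge(1-\theta)S^2-2SV\ge\frac{1-\theta}2S^2-\frac2{1-\theta}V^2.$$

With the value of $h$ in (9), the terms in $V^2$ cancel. Since $\beta\le1/4$, we have $\sum_{k<N}s_k^2\le2N^{1-2\beta}$. Thus (14) gives

$$\frac{h(1-\theta)}2S^2\le2\sqrt2\,N^{1/2-\beta}S,$$

that is, $S\le128\sqrt2\,(1-\theta)^{-7/2}N^{1/2-\beta}$. By (12), the left side of (11) is at most $S/\sqrt N$. ∎

*Proof of Theorem 3.2.* It suffices to show that $\|d(x)\|\le\Lambda\|x-x^*\|$ for every $x$. If $\|x\|\le1$, this follows from (5) and $\|x-x^*\|\le2$.

Otherwise write $x=t\nu$, with $t>1$ and $\|\nu\|=1$. Since $\|x^*\|\le1$, we have $\frac12\|\nu-x^*\|^2\le1-\langle\nu,x^*\rangle$. Hence

$$\|d(x)\|\le\Lambda\big(1-\langle\nu,x^*\rangle\big)+\Lambda(t-1)=\Lambda\langle\nu,x-x^*\rangle\le\Lambda\|x-x^*\|.$$

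Proposition 3.1 now applies. ∎

For general $\alpha$, we verify (10) only in directions almost orthogonal to $x^*$. Any other direction supplies a better starting point.

**Proposition 3.2.** *Let $\Lambda<\lambda_\alpha$. There are $\eta\in(0,1/4)$ and $N$, depending only on $\alpha$ and $\Lambda$, such that $N+1$ queries suffice to produce a list of at most $2N+2$ points, one of which is within $\sqrt{1-\eta^2}$ of $x^*$.*

*Proof.* Let $\sigma>0$ attain the minimum in (2), so that $\Omega(\sigma)=m_\alpha+\sigma$. Choose $\eta$ so small that

$$\theta:=\frac\Lambda{\lambda_\alpha}\cdot\frac{1+\eta}{\sqrt{1-2\eta}}<1.$$

Note that $\theta\ge\Lambda$. Choose $N$ so that the right side of (11) is at most $1/2$, and run (3). The list consists of $0$, the mean of $x_0,\dots,x_{N-1}$, and the points $\pm\eta\nu_k$, where $\nu_k=x_k/\|x_k\|$ for $k<N$ and $x_k\ne0$.

If $\|x^*\|^2\le1-\eta^2$, the point $0$ will do. If $|\langle\nu_k,x^*\rangle|\ge\eta$ for some $k$, one of $\pm\eta\nu_k$ will do. In the remaining case,

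$$(1-2\eta)(1+t^2)\le\|t\nu_k-x^*\|^2\le(1+\eta)(1+t^2)\qquad(t\ge0).\tag{15}$$

If $x_k=0$, we use (15) only at $t=0$, where no direction is needed.

Put $t=\|x_k\|$ and $t'=\min\{t,\sigma\}$. By (5) and (15),

$$\|d(x_k)\|\le(1+\eta)\Lambda\big(\Omega(t')+t-t'\big).$$

For $t\ge\sigma$, the last factor equals $m_\alpha+t$, which is at most $\sqrt{1+t^2}/\lambda_\alpha$ by the Cauchy–Schwarz inequality. The same bound holds for $t<\sigma$, because $\Omega(t)/\sqrt{1+t^2}$ is increasing. The lower bound in (15) now gives (10). By Proposition 3.1, the mean is within $1/2$ of $x^*$. ∎

*Proof of Theorem 3.1(a).* Put $R_j=(1-\eta^2)^{j/2}$. Start with the list $\{0\}$. At stage $j=0,1,\dots$, apply the procedure of Proposition 3.2 with radius $R_j$ at every point of the current list, and collect the results in a new list. A run is discarded if one of its linearized inclusions does not have exactly one solution.

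At a center within $R_j$ of $x^*$, the normalized Hölder constant is $\Lambda R_j^\alpha\le\Lambda$. Such a run is not discarded, and it produces a point within $R_{j+1}$ of $x^*$.

Let $\Gamma=(1+\Lambda)/(1-\Lambda)$, and stop after $J$ stages, where $J$ is the least integer with $\Gamma^2R_J\le8^{-1/\alpha}$. Project the final list onto $\mathbb B_1(0)$. It still contains a point within $R_J$ of $x^*$. Its size and the number of queries used are bounded in terms of $\alpha$ and $\Lambda$.

To select a good point, solve

$$0\in f(x)+\nabla f(0)(x^+-x)+F(x^+)$$

for every $x$ in the list. Since $\|x-x^*\|\le2$ and $2^\alpha\le1+\alpha$, estimate (5) gives $\|r(x)\|\le\Lambda\|x-x^*\|$. By (6),

$$\big|\,\|x-x^*\|-\|x^+-x\|\,\big|\le\Lambda\big(\|x-x^*\|+\|x^+-x\|\big).$$

So $\|x^+-x\|$ and $\|x-x^*\|$ agree within a factor $\Gamma$. The point which minimizes $\|x^+-x\|$ is therefore within $\Gamma^2R_J$ of $x^*$, and Lemma 2.2 applies to it. ∎

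## 4. Optimality of the radius

*Proof of Theorem 3.1(b).* Write $\lambda=\lambda_\alpha$, $m=m_\alpha$ and $\kappa=\lambda m$. Then $\kappa^2+\lambda^2=1$ and $0\le\kappa<1$. Fix a unit vector $u$ and put

$$f_0(x)=x-\big((1-\kappa)\langle x,u\rangle+\lambda\big)u.$$

Run the method, answering a query at $x_i$ with the germ of

$$x\mapsto f_0(x_i)+\kappa(x-x_i).\tag{16}$$

Choose a unit vector $v$ orthogonal to $u$, to all the query points and to the output. The output is at distance at least $1$ from $v$. We shall construct an admissible $f$ with $x^*=v$ and with the germs (16).

Let $A$ be the orthogonal operator which is the identity on $\{u,v\}^\perp$ and satisfies

$$Au=\kappa u-\lambda v,\qquad Av=\lambda u+\kappa v.$$

Then $\|A-\kappa I\|=\max\{\lambda,1-\kappa\}=\lambda$, and

$$A(x-v)=f_0(x)-\lambda\big(m+\langle x,u\rangle\big)v\qquad(x\perp v).\tag{17}$$

We must cancel the last term of (17) by a perturbation that respects the center condition.

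For $z\in\mathbb C$, set

$$W(z)=\frac{\operatorname{Im}\big(|\operatorname{Re}z|+i\operatorname{Im}z\big)^{1+\alpha}}{1+\alpha}.$$

This function is locally Lipschitz, $|\nabla W(z)|=|z|^\alpha$ almost everywhere, and $W(1+it)=H(t)$. By Lemma 2.4, $H^{-1}$ is $1$-Lipschitz on $\mathbb R$. Let $p_0(z)$ be the median of the three numbers

$$-\frac{|z|^{1+\alpha}}{1+\alpha},\qquad m+H^{-1}(W(z)),\qquad\frac{|z|^{1+\alpha}}{1+\alpha}.$$

Then $p_0$ is locally Lipschitz, $p_0(0)=0$, and $|\nabla p_0(z)|\le|z|^\alpha$ almost everywhere. The definition of $m$ gives $|m+t|\le m+|t|\le\Omega(t)$, so

$$p_0(1+it)=m+t\qquad(t\in\mathbb R).\tag{18}$$

Fix $\delta>0$ with $(1+\delta)\lambda<\Lambda$ and $(1+\delta)\kappa^\alpha<1$. We claim that there is a $C^1$ function $p$ such that

$$p(0)=0,\qquad|\nabla p(z)|\le(1+\delta)|z|^\alpha,$$

and $p=p_0$ at the finitely many points $1+i\langle x_j,u\rangle$.

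To see this, average $p_0(\zeta z)$ over $\zeta\in\mathbb C$ against a smooth probability density supported near $1$. If the support is small, the average is smooth away from $0$ and has gradient at most $(1+\delta/2)|z|^\alpha$. It vanishes at $0$ and is therefore $C^1$ on $\mathbb C$. As the support shrinks, the average converges locally uniformly to $p_0$. Small multiples of fixed bump functions, supported away from $0$, then correct its values at the prescribed points.

Define

$$z(x)=1-\langle x,v\rangle+i\langle x,u\rangle,\qquad g(x)=A(x-v)+\lambda p(z(x))v.$$

The map $z$ is $1$-Lipschitz and vanishes at $v$. Hence

$$g(v)=0,\qquad\nabla g(v)=A,\qquad\|\nabla g(x)-A\|\le(1+\delta)\lambda\|x-v\|^\alpha.$$

By (17) and (18), $g(x_i)=f_0(x_i)$ at every query point.

Next, $v$ is the only zero of $g$ in the unit ball. Indeed, a zero has the form $x=v-sA^{-1}v$, with $s=\lambda p(z(x))$. Since $\|x\|^2=1-2\kappa s+s^2$, the condition $\|x\|\le1$ means that $0\le s\le2\kappa$. But then

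$$s\le\frac{(1+\delta)\lambda}{1+\alpha}s^{1+\alpha}\le(1+\delta)\kappa^\alpha s,$$

which forces $s=0$.

Finally, apply Lemma 2.5 with $B=\kappa I$. This is allowed because $\|x_i-v\|\ge1$ and $\|B-A\|=\lambda<\Lambda$. The resulting $f$ satisfies $(\mathcal H1)$–$(\mathcal H3)$ and has the germs (16). If the modified balls are small enough, no new zero appears in $\mathbb B_1(0)$, since each $x_i$ either lies outside this ball or satisfies $g(x_i)\ne0$. On $f$, the method makes the same queries and returns the same point. ∎

**Remark 4.1.** For $\alpha=1$ and $\Lambda>1$, randomized methods also fail, provided their queries and output stay in a fixed ball $\mathbb B_\varrho(0)\subset\mathbb R^n$.

Choose $1/\Lambda<b_1<b_2<1$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[b_1,\infty)$, and $0\le\chi'\le\Lambda$. Let $\psi$ be smooth, with $\psi(s)=s$ for $s\le b_1$, $0\le\psi'\le1$, and $\psi$ constant on $[b_2,\infty)$. For a unit vector $v$, write $x=(1-s)v+\zeta$ with $\zeta\perp v$, and put

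$$g_v(x)=-\psi(s)v+(1-\chi(s))\zeta.$$

The only zero of $g_v$ is $v$. The norm $\|\nabla g_v(x)-I\|$ is at most $(\chi^2+\chi'^2\|\zeta\|^2)^{1/2}$ for $s\le b_1$, and at most $1$ for $s\ge b_1$. In both cases it is at most $\Lambda\|x-v\|$.

Compose $g_v$ with an orthogonal map taking $v$ to a fixed vector $u$. The result equals $-\psi(b_2)u$ on the half-space $\langle x,v\rangle<1-b_2$. For uniformly random $v$, the usual bound for spherical caps shows that a method with $N$ queries leaves this half-space with probability at most

$$(N+1)\exp\big(-n(1-b_2)^2/(2\varrho^2)\big).$$

Otherwise its error exceeds $b_2$. The number of queries needed is thus exponential in $n$.

## 5. Monotone inclusions and convex problems

Let $X=Y$. We consider two classes, each of which satisfies $(\mathcal H2)$:

$(\mathcal M)$ $f$ is strongly monotone with modulus $1/L$, and $F$ is maximal monotone.

$(\mathcal C)$ In addition, $f=\nabla\varphi$ and $F=\partial\psi$, with $\psi$ proper, convex and lower semicontinuous.

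**Theorem 5.1.** *Consider the problems satisfying $(\mathcal H1)$ and $(\mathcal H3)$ in one of these classes. Put $\gamma=1$ for $(\mathcal M)$ and $\gamma=1/2$ for $(\mathcal C)$, and let $0<\varepsilon<R/2$.*

(a) *If $\Lambda\ge1$, there is a method which solves all these problems within $\varepsilon$ using at most $C_\alpha\Lambda^\gamma+\log_{1+\alpha}\log_2(R/\varepsilon)$ queries.*

(b) *If $\Lambda>16$ and $X$ is infinite-dimensional, every such method needs more than $\frac12(\Lambda/16)^\gamma$ queries in the worst case, even for $F=\{0\}$.*

*Proof.* (a) We first show that $O(\Lambda^\gamma)$ queries halve the error bound. Let $Z=\mathbb B_2(0)$, let $N_Z$ be its normal cone and $P_Z$ the projection onto it, and put $\tau=1/(8\Lambda)$. The function $f-\ell$ is $4\Lambda$-Lipschitz on $Z$. The operator $F+N_Z$ is maximal monotone, because $x^*\in\operatorname{dom}F\cap\operatorname{int}Z$.

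For $x\in Z$, let $u=u(x)$ be the unique solution of

$$0\in\ell(u)+(f-\ell)(x)+F(u)+N_Z(u)+(u-x)/\tau,$$

and set $\xi=\xi(x)=(x-u)/\tau+(f-\ell)(u)-(f-\ell)(x)$. This takes two queries. We have $\xi\in(f+F+N_Z)(u)$ and $\|\tau\xi+u-x\|\le\frac12\|u-x\|$. Squaring gives

$$2\tau\langle\xi,x-u\rangle\ge\tau^2\|\xi\|^2+\tfrac34\|u-x\|^2.\tag{19}$$

For $(\mathcal M)$, put $x^+=P_Z(x-\tau\xi)$. By (19) and strong monotonicity,

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|u-x\|^2-2\tau\|u-x^*\|^2\le(1-\tau)\|x-x^*\|^2.$$

So $O(\Lambda)$ steps suffice.

For $(\mathcal C)$, put $T_k=\tau k^2/4$ and $t_k=T_{k+1}-T_k$, so that $t_k^2\le\tau T_{k+1}$. Starting from $u_0=z_0=0$, define

$$x_k=\frac{T_ku_k+t_kz_k}{T_{k+1}},\qquad u_{k+1}=u(x_k),\qquad z_{k+1}=P_Z\big(z_k-t_k\xi(x_k)\big).$$

Let $\Phi=\varphi+\psi$ and $V_k=T_k(\Phi(u_k)-\Phi(x^*))+\frac12\|z_k-x^*\|^2$, where the first term is zero for $k=0$. The subgradient inequality at $u_{k+1}$, applied to $u_k$ and $x^*$, gives

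$$V_{k+1}-V_k\le T_{k+1}\langle\xi(x_k),u_{k+1}-x_k\rangle+\tfrac12t_k^2\|\xi(x_k)\|^2.$$

The right side is nonpositive by (19). Strong convexity now yields $\|u_k-x^*\|^2\le1/T_k$, so $O(\sqrt\Lambda)$ steps suffice.

Restart after each halving. After $j$ halvings the normalized constant is $2^{-j\alpha}\Lambda$, and the next halving costs $O(\max\{1,2^{-j\alpha}\Lambda\}^\gamma)$ queries. The total cost until $2^{-j\alpha}\Lambda\le1/8$ is $O_\alpha(\Lambda^\gamma)$. Lemma 2.2 then applies.

(b) Put $c=\Lambda/8$ and $q=1-(16/\Lambda)^\gamma$. For an orthonormal sequence $(v_i)_{i\ge0}$, define

$$Ux=\sum_i\langle x,v_i\rangle v_{i+1},\qquad T=I-qU,\qquad x^*=\sqrt{1-q^2}\sum_iq^iv_i.$$

Take $A=cT$ for $(\mathcal M)$ and $A=cT^*T$ for $(\mathcal C)$. In both cases,

$$\|x^*\|=1,\qquad\langle Ax,x\rangle\ge2\|x\|^2,\qquad\|A-cI\|\le3c,$$

and $g(x):=A(x-x^*)=Ax-c\sqrt{1-q^2}\,v_0$.

Consider a method with $N\le1/(2(1-q))$ queries $x_0,\dots,x_{N-1}$ and output $x_N$. Once $x_k$ is chosen, take $v_k$ orthogonal to $x_0,\dots,x_k$ and to the previous $v_i$. For $k>N$, take $v_k$ orthogonal to all the $x_i$ and to the previous $v_i$. Then $x_k\perp v_i$ for $i\ge k$, so $g(x_k)$ depends only on $x_k$ and $v_0,\dots,v_k$. We can therefore answer the query at $x_k$ with the germ of $x\mapsto g(x_k)+c(x-x_k)$. Orthogonality also gives

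$$\|x_k-x^*\|\ge q^k\ge1-N(1-q)\ge\tfrac12\qquad(0\le k\le N).$$

Since $3c<\Lambda/2$, Lemma 2.5 applies with $B=cI$. It gives a function $f$ with these germs which satisfies $(\mathcal H1)$ and is a gradient in case $(\mathcal C)$. Both $A$ and $cI$ are strongly monotone with modulus $2$, so part (c) of the lemma allows us to take $f$ strongly monotone with modulus $1$. Its unique zero is $x^*$, and the error of the method is at least $1/2$. ∎

## Concluding remarks

Theorem 3.2 uses $(\mathcal H1)$ only on $\mathbb B_{2R}(x^*)$. If $\nabla^2f$ is $\nu$-center-Hölder there with constant $K_2$, as in [5], then $(\mathcal H1)$ holds on this ball with $\alpha=1$ and

$$K=\|\nabla^2f(x^*)\|+\frac{K_2(2R)^\nu}{1+\nu}.$$

Under $(\mathcal H2)$ and $LKR<1$, iteration (3) therefore supplies a starting point for the superquadratic method of [5]. We do not claim that the radius is optimal for this smaller class.

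The constant in Theorem 3.1(a) is very large, and we have not determined its best growth as $\Lambda\uparrow\lambda_\alpha$. The case $\Lambda=\lambda_\alpha$ is also left open. Proposition 3.1 uses both the Hilbert structure and the single-valuedness of $G^{-1}$, so Banach spaces and pseudo-Lipschitz inverses would need another argument.
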